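\documentclass[10pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\paragraph*{\textbf{#1}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Sharp Ambiguity Theorem for Consensus Clustering: How Diversity Controls Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared loss of an averaged ensemble of labeled predictors equals the average loss of its members minus their diversity. Whether diversity plays a comparable role for unlabeled partitions has been disputed. This article shows that it does, without any assumption on the sample partitions or the cluster sizes. For every hard ground-truth, the loss of a hard mean partition is at most $12$ times the difference between average loss and diversity. The constant $12$ is optimal. For soft mean partitions with $\ell$ clusters, the same difference determines the loss up to a factor of optimal order $\ell$. In addition, a randomized consensus of hard partitions beats the average member by one twelfth of the pairwise diversity, whatever the ground-truth is. This constant is optimal as well, and no deterministic consensus attains any positive constant. Both sharp results derive from a parallelogram inequality for partitions in which the midpoint is replaced by two points.
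\end{abstract}

\section{Introduction}

Ensemble methods rest on the expectation that the errors of different models cancel when the models are combined. For regression and classification, this expectation is backed by theorems. Consensus clustering applies the same idea to partitions of a data set \cite{Dimitriadou2002,Fred2005,Strehl2002}. Here the theorems are not available, because clusters carry no labels and votes cannot be counted before the clusters have been matched.

\subsubsection*{\textmd{Diversity of Labeled Ensembles.}}
The ambiguity decomposition of Krogh and Vedelsby \cite{Krogh1995} states that, under squared loss,
\begin{equation}\label{eq:KV}
\text{loss of the average} \;=\; \text{average loss} \;-\; \text{diversity}.
\end{equation}
The identity holds for every ensemble and every target. It makes two promises. First, the combined model is nearly correct exactly when diversity accounts for nearly all of the average loss. Second, the combined model always beats the average member by an amount that can be observed without knowing the target.

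\subsubsection*{\textmd{Diversity of Cluster Ensembles.}}
Experiments on the effect of diversity in consensus clustering have reached conflicting conclusions \cite{Fern2008,Hadjitodorov2006,Pividori2016}. Jain \cite{Jain2016} extended Condorcet's Jury Theorem to sample partitions confined to a small ball that contains the ground-truth. He argued from this result that the quality of the consensus does not depend on the diversity of the sample, and conjectured that one must limit the diversity of the mean partitions instead. Inside such a ball the partition space is Euclidean. Outside, Eq.~\eqref{eq:KV} fails, and a sample can have mean partitions that lie far apart.

\subsubsection*{\textmd{Contribution.}}
We determine how much of Eq.~\eqref{eq:KV} survives on the whole partition space. We use the metric and the two diversity measures of \cite{Jain2016}. Let $\bar L$ be the average squared loss of the sample and let $V$ be its variation.
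\begin{enumerate}
\item Every hard mean partition has loss at most $12(\bar L-V)$. The constant is optimal, and no deterministic method with hard output has a constant below $11.65$. For labeled binary votes, the corresponding constant is $4$.
\item Every soft mean partition has loss between $\bar L-V$ and $98\ell(\bar L-V)$. The order $\ell$ is optimal.
\item A polynomial-time randomized consensus of hard partitions has expected loss at most $\bar L-G^\circ/12$, where $G^\circ$ is the average squared distance between distinct members. The constant is optimal among all methods, and randomization is necessary.
\item The first guarantee is attained in expectation in polynomial time, with constant $24$.
\end{enumerate}
Statements 1, 2, and 4 assume a hard ground-truth, and this assumption cannot be dropped. No statement assumes independence, competence, or homogeneity of the sample.

\subsubsection*{\textmd{Structure of the Paper.}}
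Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the theorems, Section 5 interprets them, and Section 6 concludes. The appendix contains the proofs.

\section{Background and Related Work}

\subsection{Guarantees for Ensembles}

Equation \eqref{eq:KV} extends to Bregman losses \cite{Wood2023}. For majority votes, it is replaced by inequalities such as the C-bound \cite{Germain2015} and its relatives \cite{Theisen2023}. The closest to our work is the bound of Masegosa et al.~\cite{Masegosa2020}: a binary majority vote has error at most $4(\bar d-D/2)$, where $\bar d$ is the average error and $D$ is the average pairwise disagreement. These results require labels that mean the same to all members.

Recovery guarantees for consensus clustering assume a model of the ensemble. Topchy et al.~\cite{Topchy2004} and Zhou et al.~\cite{Zhou2023} study random perturbations of the ground-truth, and Jain \cite{Jain2016} assumes a small ball. Zhang et al.~\cite{Zhang2025} apply Eq.~\eqref{eq:KV} to normalized co-association matrices, which form a subset of a Euclidean space. Their bound concerns a spectral objective, takes the expected matrix of the ensemble as its target, and involves an eigengap. Passing from co-association matrices to misplaced data points costs factors that depend on the cluster sizes \cite{Meila2012}. We know of no earlier version of Eq.~\eqref{eq:KV} for the matching distance that covers arbitrary samples.

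\subsection{Geometric Context}

In spaces of non-positive curvature, the parallelogram law holds as an inequality, and variance inequalities for Fr\'echet means follow from it \cite{Sturm2003}. We borrow this line of reasoning. It does not apply directly, because partition spaces are quotients of convex sets by finite groups of isometries and are curved the opposite way. Means in such quotients are well understood when all sample points can be aligned simultaneously \cite{JainHom,Mixon2026}. Our substitute for curvature is a combinatorial property of pairs of hard partitions, which goes back to Gusfield \cite{Gusfield2002}.

\section{Fr\'echet Functions and Diversity}

This section recalls the framework of \cite{Jain2016}. The data points are $1,\dots,m$ and the number of cluster labels is $\ell\ge2$. We write $\avg$ for the arithmetic mean over the indicated indices.

\subsection{Partitions and their Metric}

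Let $\cX$ be the set of non-negative $(\ell\times m)$-matrices whose columns sum to one. Column $\bv x_j$ of $\bv X\in\cX$ holds the memberships of point $j$, and the rows are the clusters. A \emph{partition} is an orbit $X=\{\bv{PX}\}$, where $\bv P$ ranges over the $(\ell\times\ell)$-permutation matrices. Its elements are its \emph{representations}. A partition is \emph{hard} if all columns are standard basis vectors $\bv e_a$. We denote the set of partitions by $\cP$ and the subset of hard partitions by $\cP^+$. Clusters may be empty.

The Frobenius norm induces the metric
\[
\delta(X,Y)=\min_{\bv P}\norm{\bv{PX}-\bv Y}.
\]
Representations at distance $\delta(X,Y)$ are \emph{in optimal position}. With the \emph{overlap} $o(X,Y)=\max_{\bv P}\inner{\bv{PX},\bv Y}$, we have $\delta(X,Y)^2=\norm{\bv X}^2+\norm{\bv Y}^2-2o(X,Y)$. For hard partitions this gives $\delta^2=2d$, where
\[
d(X,Y)=m-o(X,Y)
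\]
counts the misplaced points under the best matching of clusters. The function $d$ is a metric on $\cP^+$, known as the misclassification or transfer distance.

\subsection{Soft and Hard Means}

A sample $\cS_n=(X_1,\dots,X_n)\in\cP^n$ has the Fr\'echet function $F_n(Z)=\avg_i\delta(X_i,Z)^2$. A \emph{mean partition} $M$ minimizes $F_n$ over $\cP$. A \emph{hard mean partition} $H$ minimizes $F_n$ over $\cP^+$. For a sample of hard partitions, $H$ is the median partition under $d$. Neither minimizer need be unique.

A \emph{multiple alignment} is a choice of one representation $\bv X_i\in X_i$ for each $i$. The Mean Partition Theorem \cite{Dimitriadou2002,JainMPT} states that every representation $\bv M$ of a mean partition is the average of a multiple alignment whose members are in optimal position with $\bv M$.

\subsection{Loss and Diversity}

Given a ground-truth $X_*$, the \emph{loss} of $X$ is $L(X)=\delta(X,X_*)^2$. This is the square of the loss used in \cite{Jain2016}. The average loss of the sample is $\bar L=F_n(X_*)$. The \emph{variation} and the \emph{pairwise diversity} of the sample are
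\[
V=\min_{Z\in\cP}F_n(Z),\qquad G=\frac1{n^2}\sum_{i,k}\delta(X_i,X_k)^2 .
\]
For $n\ge2$, let $G^\circ=\frac n{n-1}G$ be the average over pairs $i\ne k$. In a Euclidean space, we would have $V=G/2$ and $L(M)=\bar L-V$. The following elementary inequalities remain.

\begin{lemma}\label{lem:basic}
We have $G/2\le V\le G$. Let $\bar{\bv X}$ be the average of a multiple alignment whose members are in optimal position with $\bv X_*\in X_*$. Then every mean partition $M$ satisfies
\[
\norm{\bar{\bv X}-\bv X_*}^2\;\le\;\bar L-V\;\le\;L(M).
\]
\end{lemma}

Thus, the right side of Eq.~\eqref{eq:KV} is only a lower bound for the loss of a mean partition. It is an upper bound for the loss of $\bar{\bv X}$, but forming $\bar{\bv X}$ requires the ground-truth. The task is to obtain upper bounds for a consensus computed from the sample alone.

\section{The Ambiguity Theorem}

This section presents the main results. Throughout, we put
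\[
K_\ell=12-\frac8\ell,\qquad\qquad \kappa_2=8,\qquad \kappa_\ell=12-\frac{24}\ell\quad(\ell\ge3).
\]
The numbers $K_\ell$ appear in upper bounds and the numbers $\kappa_\ell$ in lower bounds. They coincide for $\ell=2$, and both tend to $12$.

\subsection{A Parallelogram Inequality}

The midpoint $w$ of Euclidean points $y,z$ satisfies $2\norm{x-w}^2=\norm{x-y}^2+\norm{x-z}^2-\frac12\norm{y-z}^2$ for all $x$. As Theorem \ref{thm:lottery} will show, no single partition can play the role of $w$, even if equality is weakened to ``$\le$'' and $\frac12$ to any positive constant. Two partitions can share the role.

\begin{theorem}[Parallelogram Inequality]\label{thm:par}
For all hard partitions $Y,Z\in\cP^+$ there are partitions $\tilde Y,\tilde Z\in\cP$, computable in polynomial time, such that
\begin{equation}\label{eq:par}
\delta(X,\tilde Y)^2+\delta(X,\tilde Z)^2\;\le\;\delta(X,Y)^2+\delta(X,Z)^2-\frac2{K_\ell}\,\delta(Y,Z)^2
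\end{equation}
for all $X\in\cP$.
\end{theorem}

We call $(\tilde Y,\tilde Z)$ the \emph{softened pair} of $(Y,Z)$. It is obtained by lowering the confidence of both partitions on small sets of points about which they cannot both be right. We use Eq.~\eqref{eq:par} in two ways. First, $X$ is a sample partition, while $Y$ and $Z$ are the consensus and the ground-truth. Later, $X$ is the ground-truth, while $Y$ and $Z$ are sample partitions.

\subsection{Hard Mean Partitions}

\begin{theorem}[Ambiguity Theorem]\label{thm:hard}\
\begin{enumerate}
\item For every sample $\cS_n\in\cP^n$, every hard mean partition $H$, and every ground-truth $X_*\in\cP^+$,
\begin{equation}\label{eq:hard}
\bar L-F_n(H)\;\le\;L(H)\;\le\;K_\ell\,(\bar L-V)\;\le\;K_\ell\,(\bar L-G/2).
\end{equation}
\item For every $c<\kappa_\ell$, the bound $L(H)\le c\,(\bar L-G/2)$ fails for some sample of hard partitions, some hard mean partition, and some hard ground-truth.
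\item Suppose that a deterministic method maps every sample to a hard partition with loss at most $c\,(\bar L-G/2)$ for all hard ground-truths, where $c$ is independent of $\ell$, $m$, and $n$. Then $c\ge6+4\sqrt2>11.65$.
\end{enumerate}
\end{theorem}

For hard samples, let $\bar d=\avg_i d(X_i,X_*)$ and $D=\avg_{i,k}d(X_i,X_k)$. Then Eq.~\eqref{eq:hard} yields
\[
d(H,X_*)\;\le\;12\,\bigl(\bar d-D/2\bigr).
\]
This is the majority-vote bound of \cite{Masegosa2020} with $12$ in place of $4$. Forgetting the labels therefore costs exactly a factor of two for two clusters and a factor of three in general.

The theorem also has a two-sided form. The residual $\rho=F_n(H)-V$ does not depend on the ground-truth, and $0\le\rho\le\bar L-V$. Hence,
\[
\bar L-V\;\le\;L(H)+\rho\;\le\;13\,(\bar L-V).
\]

\subsection{Soft Mean Partitions}

For the unrestricted mean partition, no residual is needed. However, the number of clusters enters.

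\begin{theorem}\label{thm:soft}
For every sample $\cS_n\in\cP^n$, every mean partition $M$, and every ground-truth $X_*\in\cP^+$,
\begin{align}
\bar L-V\;&\le\;L(M)\;\le\;98\ell\,(\bar L-V),\label{eq:softV}\\
\frac{\bar L-G/2}{4\ell+2}\;&\le\;L(M)\;\le\;98\ell\,(\bar L-G/2).\label{eq:softG}
\end{align}
The dependence on $\ell$ is of optimal order. For every $\ell\ge3$, there is an instance with hard sample partitions and $L(M)=\ell(\bar L-V)=\ell(\bar L-G/2)>0$. There is another with $0<L(M)\le\frac4{\ell+2}(\bar L-G/2)$.
\end{theorem}

\subsection{Beating the Average Member}

We turn to the second promise of Eq.~\eqref{eq:KV}. The \emph{pair lottery} draws two distinct indices $i,k$ uniformly at random and forms the softened pair of $(X_i,X_k)$. It returns either partition of this pair with probability $1/2$.

\begin{theorem}\label{thm:lottery}\
\begin{enumerate}
\item For every sample of $n\ge2$ hard partitions and every hard or soft ground-truth, the output $R$ of the pair lottery satisfies
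\begin{equation}\label{eq:lottery}
\E\,L(R)\;\le\;\bar L-G^\circ/K_\ell .
\end{equation}
\item If $0<c<\kappa_\ell$, then no randomized method guarantees $\E\,L(R)\le\bar L-G^\circ/c$, even for $n=2$ and hard ground-truths.
\item Let $\ell=2$ and let $m$ be even. There is a sample of two hard partitions with $G^\circ=m$ such that every $R_0\in\cP$ has loss $L(R_0)\ge\bar L-1/2$ for some hard ground-truth. Moreover, suppose that a random partition $R$ satisfies $\E\,L(R)\le\bar L-\eta G^\circ$ on this sample for all hard ground-truths, where $\eta\ge1/m$. Then $\E\,\delta(R,R_0)^2\ge\eta^2G^\circ/8$ for all $R_0\in\cP$.
\end{enumerate}
\end{theorem}

As in Eq.~\eqref{eq:KV}, the gain requires soft outputs. For the sample $(Y,Z)$, the triangle inequality for $d$ shows that a random hard output cannot beat the average for both $X_*=Y$ and $X_*=Z$.

\subsection{An Efficient Hard Consensus}

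Minimizing $F_n$ over $\cP$ is NP-hard already for $\ell=2$, where relabeling amounts to a change of sign \cite[Prop.~2.6]{Mixon2026}. A guarantee like Eq.~\eqref{eq:hard} does not require any minimization. It holds for the Pivot algorithm of Ailon, Charikar, and Newman \cite{Ailon2008}, applied to the co-association matrix \cite{Fred2005} with a particular threshold.

Call two points $j\ne j'$ \emph{adjacent} if $\avg_i\inner{\bv x^{(i)}_j,\bv x^{(i)}_{j'}}>\sqrt2-1$, where $\bv x^{(i)}_j$ is column $j$ of any representation of $X_i$. Pivot picks an unassigned point uniformly at random, forms a cluster of this point and its unassigned neighbors, and repeats. The output may have more than $\ell$ clusters. In that case, we evaluate its loss after padding $X_*$ with empty clusters.

\begin{theorem}\label{thm:pivot}
Let $\bv X_*$ represent a hard ground-truth, and let $\bar{\bv X}$ be the average of any multiple alignment of $\cS_n\in\cP^n$. The output $R$ of Pivot satisfies
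\[
\E\,L(R)\;\le\;(12+8\sqrt2)\,\norm{\bar{\bv X}-\bv X_*}^2 .
\]
In particular, $\E\,L(R)\le24\,(\bar L-V)$.
\end{theorem}

Thus, Pivot competes with an oracle that knows the ground-truth and relabels the sample before averaging. This gives a statement in the spirit of Condorcet. Suppose that labeled hard partitions are drawn independently, each misplaces point $j$ with probability $p_j$, and the labels are then discarded. Since $\E\norm{\bar{\bv X}-\bv X_*}^2\le2\sum_j(p_j^2+p_j/n)$, Pivot misplaces at most $24\sum_j(p_j^2+p_j/n)$ points in expectation. The errors of one member on different points may depend on each other arbitrarily.

\section{The Role of Diversity}

This section compares the results with the claims of \cite{Jain2016} and describes their limits.

\subsection{Diversity of the Sample}

Jain is right that diversity by itself does not indicate quality, since $V$ and $G$ do not depend on the ground-truth. The same is true of labeled ensembles. Once the average loss is fixed, however, diversity decides. By Theorem \ref{thm:soft}, along any sequence of instances with bounded $\ell$, hard ground-truths, and $\bar L>0$,
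\[
\frac{L(M)}{\bar L}\to0
\quad\Longleftrightarrow\quad
\frac V{\bar L}\to1
\quad\Longleftrightarrow\quad
\frac G{2\bar L}\to1 .
\]
Nearly maximal diversity is thus necessary and sufficient for the mean partition to remove nearly all of the error of its members. The two customary diversity measures suffice to express this.

The multiplicative bounds are informative when diversity is high. For hard samples, the triangle inequality gives $L(H)\le2\bar L$, and Eq.~\eqref{eq:hard} improves on this once $V>\frac56\bar L$. The additive bound \eqref{eq:lottery} is informative at every level of diversity.

\subsection{Diversity of the Consensus}

Jain measures a set of mean partitions by its worst loss and its best loss, and attributes the gap to the diversity of that set. By Lemma \ref{lem:basic} and Theorems \ref{thm:hard} and \ref{thm:soft},
\[
\max_M L(M)\le98\ell\,\min_M L(M),
\qquad
\max_H L(H)\le12\,\min_M L(M).
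\]
The second inequality removes the need to identify the best mean partition, because every hard mean is within a constant factor of it. Next, Eq.~\eqref{eq:hard} with an arbitrary hard partition $Z$ in place of $X_*$ gives
\[
\delta(H,Z)^2\le12\,\bigl(F_n(Z)-G/2\bigr).
\]
The right side is computable in polynomial time and confines all hard means to a ball around $Z$. At a given value of $F_n(Z)$, this ball shrinks as the sample becomes more diverse. Hence, a diverse sample is one way to obtain the limited diversity of the means that Jain asks for.

For the additive guarantee, the situation is reversed. By Theorem \ref{thm:lottery}(3), a method that always gains a fixed fraction of the diversity must, on some samples, return outputs whose spread is a fixed fraction of that diversity.

\subsection{Limits}

The multiplicative bounds need a hard ground-truth. If a sample has two distinct mean partitions, then $\bar L-V=0$ when either one is the ground-truth, and no consensus equals both. The results also depend on the metric. The variation of information \cite{Meila2007} is the metric on hard partitions given by the sum of the two conditional entropies.

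\begin{proposition}\label{prop:VI}
Let errors and the averages $\bar d$ and $D$ be measured by the variation of information. For every prime $q$, there is a sample on $q^2$ points such that every hard partition has error at least $(q+1)(\bar d-D/2)>0$ for some hard ground-truth.
\end{proposition}

So no method satisfies Theorem \ref{thm:hard} with an absolute constant in this metric. The choice of measure thus affects whether a general relationship between diversity and quality can be observed.

\section{Conclusion}

Both promises of the ambiguity decomposition carry over to consensus clustering, each with the optimal constant $12$. The first is kept by the hard mean partition, whereas the soft mean partition loses a factor of order $\ell$. The second requires a randomized method. The results hold for finite samples and need no small-ball assumption. We leave open the exact constants for fixed $\ell\ge3$, the best constant in Eq.~\eqref{eq:lottery} for large $n$, and the best constant attainable in polynomial time. We also do not know where in $[6+4\sqrt2,\,12]$ the best constant of a deterministic hard consensus lies.

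\begin{appendix}
\small

\section{Preliminaries}

\subsection{Proof of Lemma \ref{lem:basic}}

For a multiple alignment with average $\bar{\bv X}$, put $v=\avg_i\norm{\bv X_i-\bar{\bv X}}^2$. For every matrix $\bv Z$, we have the Euclidean identities
\begin{equation}\label{eq:euclid}
v=\avg_i\norm{\bv X_i-\bv Z}^2-\norm{\bar{\bv X}-\bv Z}^2=\tfrac12\avg_{i,k}\norm{\bv X_i-\bv X_k}^2 .
\end{equation}
Let $\bar X$ be the partition represented by $\bar{\bv X}$. Then $v\ge F_n(\bar X)\ge V$. The alignment given by the Mean Partition Theorem has $v=V$. Hence, $V$ is the minimum of $v$ over all multiple alignments, and the average of a minimizing alignment represents a mean partition. By Eq.~\eqref{eq:euclid} with $\bv Z=\bv0$, minimizing $v$ is the same as maximizing $\norm{\bar{\bv X}}^2$.

The last expression in Eq.~\eqref{eq:euclid} gives $V\ge G/2$. Also $V\le\avg_kF_n(X_k)=G$. For an alignment in optimal position with $\bv X_*$, we have $\bar L-\norm{\bar{\bv X}-\bv X_*}^2=v\ge V$. Finally, take $\bv M\in M$ in optimal position with $\bv X_*$, and take the alignment given by the Mean Partition Theorem. Then $\bar L\le\avg_i\norm{\bv X_i-\bv X_*}^2=V+L(M)$. \qed

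\subsection{Conflict Sets}

Let $Y,Z$ be hard partitions. Two points are \emph{in conflict} if they share a cluster in exactly one of $Y$ and $Z$. A \emph{conflict set} is a non-empty set of points that are pairwise in conflict. The next lemma follows from Gusfield's result that the conflict graph is perfect \cite{Gusfield2002}. We give a direct proof.

\begin{lemma}\label{lem:conflict}
The data set can be split in polynomial time into disjoint conflict sets $S$ such that $\sum_S(|S|-1)\ge d(Y,Z)$.
\end{lemma}

\begin{proof}
Let $n_{ab}$ be the number of points in cluster $a$ of $Y$ and cluster $b$ of $Z$. By Egerv\'ary's theorem \cite[Thm.~17.1]{Schrijver2003}, there are non-negative integers $u_a,w_b$ with $u_a+w_b\ge n_{ab}$ whose total equals the maximum weight of a matching, which is $o(Y,Z)$. The Hungarian method finds them.

Give $u_a$ boxes to cluster $a$ of $Y$ and $w_b$ boxes to cluster $b$ of $Z$. For each pair $(a,b)$, put its $n_{ab}$ points into distinct boxes among the $u_a+w_b$ boxes of these two clusters. Two points in the same box share the cluster that owns the box and are separated by the other partition. So the non-empty boxes are conflict sets. There are at most $o(Y,Z)$ of them, and therefore $\sum_S(|S|-1)\ge m-o(Y,Z)$.
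\end{proof}

\section{Proof of Theorem \ref{thm:par}}

Put $\lambda=\ell/(\ell-1)$ and $\gamma=4/K_\ell=\ell/(3\ell-2)$. Then $1+2/\lambda=1/\gamma$ and $\gamma\le\lambda/3$. Fix representations $\bv Y,\bv Z$ and the conflict sets of Lemma \ref{lem:conflict}.

\step{1}
We construct $\tilde{\bv Y}$ and $\tilde{\bv Z}$. To \emph{soften} a column $\bv e_a$ by $s\in[0,1]$ means to replace it with $\bv e_a+s\bv w_a$, where $\bv w_a=\frac1{\ell-1}\sum_{b\ne a}\bv e_b-\bv e_a$. For a basis vector $\bv x$, we have $\inner{\bv x-\bv e_a,\bv w_a}=\lambda\,\mathbb I\{\bv x\ne\bv e_a\}$, where $\mathbb I$ is the indicator function. Since $\norm{\bv w_a}^2=\lambda$,
\begin{equation}\label{eq:soften}
\norm{\bv x-\bv e_a}^2-\norm{\bv x-\bv e_a-s\bv w_a}^2=\lambda\bigl(2s\,\mathbb I\{\bv x\ne\bv e_a\}-s^2\bigr).
\end{equation}
We treat each conflict set $S$ according to its size.
\begin{itemize}
\item If $|S|=1$, we change nothing.
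\item If $|S|\ge3$, we soften the columns of $S$ by $1/3$ in both matrices.
\item If $S=\{j,j'\}$, one matrix has two equal columns on $S$. We soften both by $\gamma/\lambda$. The other matrix has distinct columns $\bv e_b,\bv e_c$ at $j,j'$. We replace them with $\bv e_b+\frac\gamma2(\bv e_c-\bv e_b)$ and $\bv e_c+\frac\gamma2(\bv e_b-\bv e_c)$.
\end{itemize}
The resulting matrices lie in $\cX$.

\step{2}
For $\bv X\in\cX$ and a permutation matrix $\bv P$, define the gain
\[
\Gamma=\norm{\bv X-\bv Y}^2-\norm{\bv X-\tilde{\bv Y}}^2+\norm{\bv{PX}-\bv Z}^2-\norm{\bv{PX}-\tilde{\bv Z}}^2 .
\]
We claim that $\Gamma\ge\gamma\,d(Y,Z)$ for all $\bv X$ and $\bv P$. For fixed $\bv P$, the gain is affine in $\bv X$, and $\cX$ is the convex hull of the hard matrices. So we may assume that $\bv X$ is hard. By Lemma \ref{lem:conflict}, it suffices to show that the columns of each conflict set $S$ contribute at least $\gamma(|S|-1)$. This is clear for $|S|=1$.

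\step{3}
Let $|S|=k\ge3$. At most one $j\in S$ satisfies both $\bv x_j=\bv y_j$ and $\bv{Px}_j=\bv z_j$. Indeed, two such points would share a cluster in $Y$ if and only if they share one in $Z$. Hence, at least $k-1$ of the $2k$ indicators in Eq.~\eqref{eq:soften} equal one. The contribution of $S$ is at least
\[
\lambda\Bigl(\frac23(k-1)-\frac{2k}9\Bigr)=\lambda\,\frac{4k-6}9\ge\lambda\,\frac{k-1}3\ge\gamma(k-1).
\]

\step{4}
Let $S=\{j,j'\}$. By symmetry, we may assume that $\bv y_j=\bv y_{j'}=\bv e_a$, $\bv z_j=\bv e_b$, and $\bv z_{j'}=\bv e_c$. Let $\nu$ be the number of columns among $\bv x_j,\bv x_{j'}$ that differ from $\bv e_a$, and let
\[
\mu=2+\inner{\bv{Px}_j-\bv{Px}_{j'},\,\bv e_c-\bv e_b}\ge0 .
\]
The first two terms of $\Gamma$ contribute $2\gamma\nu-2\gamma^2/\lambda$ by Eq.~\eqref{eq:soften}. Expanding the last two terms gives $\gamma\mu-\gamma^2$. If $\bv x_j\ne\bv x_{j'}$, then $\nu\ge1$. Otherwise $\mu=2$. In both cases, the contribution of $S$ is at least
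\[
2\gamma-\gamma^2(1+2/\lambda)=\gamma .
\]
This proves the claim.

\step{5}
Given $X\in\cP$, choose $\bv X\in X$ in optimal position with $\bv Y$, and choose $\bv P$ such that $\bv{PX}$ is in optimal position with $\bv Z$. Then
\[
\delta(X,Y)^2+\delta(X,Z)^2-\delta(X,\tilde Y)^2-\delta(X,\tilde Z)^2\ge\Gamma\ge\gamma\,d(Y,Z)=\frac2{K_\ell}\delta(Y,Z)^2 ,
\]
which is Eq.~\eqref{eq:par}. \qed

\section{Extremal Samples}

One construction shows that the constants of both Theorem \ref{thm:hard} and Theorem \ref{thm:lottery} are sharp.

\begin{lemma}\label{lem:extremal}
Let $c<\kappa_\ell$. There is a sample of hard partitions with two hard mean partitions $Y,Z$ such that $\delta(Y,Z)^2>c\,(F_n(Y)-G/2)$.
\end{lemma}

\noindent\emph{Proof.} Part 1 treats $\ell=2$ and Parts 2--5 treat $\ell\ge3$.

\step{1}
Let $m=4$. The sample consists of the four partitions that separate one point from the other three. Distinct members have $d=2$, so $G/2=3/2$. By the triangle inequality, $F_n\ge2$ on $\cP^+$. The partitions $Y=\{1234\}$ and $Z=\{12\,|\,34\}$ have $d=1$ to every member. So both are hard means, with $F_n(Y)-G/2=1/2$ and $\delta(Y,Z)^2=4$.

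\step{2}
Let $g=\lfloor\ell/3\rfloor$ and let $N$ be a positive integer. The data set consists of $g$ \emph{left} and $g$ \emph{right blocks}. Each block consists of two \emph{cells}, numbered $0$ and $1$, of $3N$ points each. Thus, $m=12gN$. The clusters of $Y$ are the left blocks and the cells of the right blocks. The clusters of $Z$ are the right blocks and the cells of the left blocks. Each block contributes $3N$ to $d(Y,Z)$, so $\delta(Y,Z)^2=12gN$.

A member of the sample is specified by three choices: a type $\tau\in\{0,1\}$, a bijection $\pi$ from the left to the right blocks, and for each block $u$ a set $T_u$ of $N$ points of its cell $1-\tau$. The \emph{core} of block $u$ is the union of its cell $\tau$ and $T_u$. The other $2N$ points form its \emph{remainder}. The member has $3g$ clusters: the $2g$ cores and, for each left block $u$, a \emph{mixed cluster} made of the remainders of $u$ and $\pi(u)$. The sample contains one member for each combination of choices.

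\step{3}
We show that $Y$ and $Z$ are hard means. Let $X$ be a member. Match each left core with its block, each right core with its cell $\tau$, and each mixed cluster with cell $1-\tau$ of its right block. Only the left remainders and the right sets $T_u$ are misplaced. So $d(X,Y)\le3gN$, and likewise $d(X,Z)\le3gN$.

Let $X,X'$ have different types. Two cores of the same block meet in $2N$ points, a core meets a mixed cluster in at most $2N$ points, and mixed clusters are disjoint. Hence $o(X,X')\le3g\cdot2N$, that is, $d(X,X')\ge6gN$. Both types occur equally often. Pairing them and applying the triangle inequality gives $F_n\ge6gN$ on $\cP^+$. Therefore $F_n(Y)=F_n(Z)=6gN$ is the minimum.

\step{4}
Let $X,X'$ be independent uniform members of the same type, and put $I_u=|T_u\cap T'_u|$. These hypergeometric variables have mean $N/3$ and variance at most $N/4$, and they are independent of $\pi$ and $\pi'$. In block $u$, the two cores meet in $3N+I_u$ points, the two remainders in $N+I_u$ points, and a core and a remainder in $N-I_u$ points.

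We bound $o(X,X')$ by giving each cluster of $X$ its largest intersection with a cluster of $X'$. For the core of $u$, this is $3N+I_u$. For the mixed cluster of a left block $u$, it is at most
\[
N+\max\{I_u,I_{\pi(u)}\}+(N+I_u)\,\mathbb I\{\pi(u)=\pi'(u)\}.
\]
The maximum has mean at most $N/3+\sqrt N$ by the variance bound, and the indicator has mean $1/g$. Hence
\[
\E\,d(X,X')\ge12gN-2g\cdot\tfrac{10}3N-(g+1)\tfrac43N-g\sqrt N=4gN-\tfrac43N-g\sqrt N .
\]

\step{5}
Half of all ordered pairs have equal type. Parts 3 and 4 give $G/2\ge5gN-\frac23N-g\sqrt N$. Therefore $F_n(Y)-G/2\le(g+\frac23)N+g\sqrt N$. The ratio of $\delta(Y,Z)^2$ to this upper bound tends to
\[
\frac{12g}{g+2/3}=12-\frac{24}{3g+2}\ge12-\frac{24}\ell
\]
as $N\to\infty$. \qed

\section{Proof of Theorem \ref{thm:hard}}

Parts 1--2 show assertions (1) and (2), and Parts 3--4 show assertion (3).

\step{1}
Apply Theorem \ref{thm:par} to $Y=X_*$ and $Z=H$, and average Eq.~\eqref{eq:par} over $X=X_1,\dots,X_n$. Since $F_n(H)\le F_n(X_*)=\bar L$,
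\[
2V\le F_n(\tilde Y)+F_n(\tilde Z)\le2\bar L-\frac2{K_\ell}L(H).
\]
Together with $V\ge G/2$, this gives the upper bounds in Eq.~\eqref{eq:hard}. Assertion (2) is Lemma \ref{lem:extremal} with $X_*=Y$ and $H=Z$.

\step{2}
For the lower bound, put $\bv X_*$ and all $\bv X_i$ in optimal position with $\bv H\in H$. Only the $d(H,X_*)$ columns in which $\bv H$ and $\bv X_*$ differ contribute to $\inner{\bv X_i,\bv H-\bv X_*}$, and each contributes at most one. Thus
\[
\delta(X_i,X_*)^2-\delta(X_i,H)^2\le2\inner{\bv X_i,\bv H-\bv X_*}\le L(H).
\]
Averaging over $i$ gives $\bar L-F_n(H)\le L(H)$.

\step{3}
Let $f=\sqrt2-1$, so that $f^2=1-2f$. Take points $p_0,p_1,w_1,\dots,w_k$ with $k\ge2$, and let $\ell=m=k+2$. Let $Z$ consist of singletons, and let $Y$ arise from $Z$ by merging $p_0$ and $p_1$. The sample has one soft member for each $(\tau,r)\in\{0,1\}\times\{1,\dots,k\}$. Its clusters are the singletons $\{w_s\}$ for $s\ne r$, and three clusters with the following memberships:
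\[
A=(p_\tau:1,\ p_{1-\tau}:f),\qquad B=(p_{1-\tau}:1-f,\ w_r:1-f),\qquad C=(w_r:f).
\]
Matching $A,B$ with $\{p_0,p_1\},\{w_r\}$ shows that every member has overlap at least $k+1$ with $Y$. Matching $A,B,C$ with $\{p_\tau\},\{p_{1-\tau}\},\{w_r\}$ shows the same for $Z$. Hence, for both $X_*=Y$ and $X_*=Z$,
\begin{equation}\label{eq:minimax}
\bar L-G/2=m-2\avg_i o(X_i,X_*)+\avg_{i,i'}o(X_i,X_{i'})\le\avg_{i,i'}o(X_i,X_{i'})-k .
\end{equation}

\step{4}
Consider members $(\tau,r)$ and $(\tau',r')$ with $r\ne r'$. We assign weights to the clusters of both. The $k-2$ common singletons get $1/2$, and the remaining singleton of each member gets $f$. The clusters $C,C'$ get $0$, and $B,B'$ get $1-2f$. The clusters $A,A'$ get $1-f$ if $\tau=\tau'$, and $f$ otherwise.

Up to symmetry, and apart from the common singletons, the non-zero inner products between clusters of the two members are $\inner{B,\{w_r\}}=1-f$, $\inner{C,\{w_r\}}=f$, and
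\begin{align*}
\tau=\tau':&\quad\inner{A,A'}=1+f^2=2-2f,\quad\inner{A,B'}=f(1-f),\quad\inner{B,B'}=(1-f)^2=2-4f,\\
\tau\ne\tau':&\quad\inner{A,A'}=2f,\quad\inner{A,B'}=1-f .
\end{align*}
Each is at most the sum of the two weights. So the overlap is at most the total weight, which is $k+2-4f$ if $\tau=\tau'$ and $k$ otherwise. The pairs with $r=r'$ form a fraction $1/k$ and have overlap at most $k+2$. Equation \eqref{eq:minimax} now gives $\bar L-G/2\le f^2+2/k$.

Any hard output differs from $Y$ or from $Z$, and it has loss at least $2$ for that ground-truth. Letting $k\to\infty$ yields $c\ge2/f^2=6+4\sqrt2$. \qed

\section{Proof of Theorem \ref{thm:soft}}

Parts 1--3 bound what two members can gain from a relabeling. Parts 4--5 deduce the inequalities, and Parts 6--7 give the examples.

\step{1}
Fix $\bv Y\in X_*$ and put all $\bv X_i$ in optimal position with $\bv Y$. Let $\bar{\bv X}$ be their average and let $B=\norm{\bar{\bv X}-\bv Y}^2$. By Lemma \ref{lem:basic}, $B\le\bar L-V\le L(M)$. With $C$ ranging over the non-empty clusters of $X_*$, define
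\[
\xi_{ij}=1-\inner{\bv x^{(i)}_j,\bv y_j},\qquad
h_i=\sum_C|C|^{-1/2}\sum_{j\in C}\xi_{ij},\qquad
t_{ik}=\sum_j\xi_{ij}\xi_{kj}.
\]
Let $\bar\xi_j=\avg_i\xi_{ij}$. This is the absolute value of an entry in column $j$ of $\bar{\bv X}-\bv Y$. Using the Cauchy--Schwarz inequality twice for the second estimate, we obtain
\begin{equation}\label{eq:moments}
\avg_{i,k}t_{ik}=\sum_j\bar\xi_j^2\le B,\qquad
\avg_ih_i\le\sum_C\Bigl(\sum_{j\in C}\bar\xi_j^2\Bigr)^{1/2}\le\sqrt{\ell B}.
\end{equation}

\step{2}
Let $\bv P$ be a permutation matrix, $\bv y$ a basis vector, and $\bv u,\bv v$ probability vectors. Put $\xi=1-\inner{\bv u,\bv y}$, $\xi'=1-\inner{\bv v,\bv y}$, and $\chi=\mathbb I\{\bv{Py}\ne\bv y\}$. Then
\begin{equation}\label{eq:column}
\inner{\bv{Pu}-\bv u,\bv v}\le\xi\xi'+\chi\,(2\xi+2\xi'-1),\qquad
\inner{\bv{Pu}-\bv u,\bv v-\bv y}\le\xi\xi'+2\chi\xi' .
\end{equation}
All expressions are affine in $\bv u$ and in $\bv v$, so it suffices to check basis vectors. If $\chi=0$, then $\inner{\bv{Pu}-\bv u,\bv y}=0$. So both left sides are equal and at most $1$, and they vanish when $\bv u=\bv y$ or $\bv v=\bv y$. Let $\chi=1$. The first left side is $-1$ for $\bv u=\bv v=\bv y$ and at most $1$ otherwise. The second is $0$ for $\bv v=\bv y$ and at most $2$ otherwise. This proves Eq.~\eqref{eq:column}.

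\step{3}
Let $J=\{j:\bv{Py}_j\ne\bv y_j\}$ and $s=s(\bv P)=\sqrt{|J|}$. The set $J$ is a union of clusters of $X_*$, so $\sum_{j\in J}\xi_{ij}\le sh_i$. Define $g_{ik}(\bv P)=\inner{\bv{PX}_i-\bv X_i,\bv X_k}$. Optimal position gives $\inner{\bv{PX}_i-\bv X_i,\bv Y}\le0$. Summing Eq.~\eqref{eq:column} over the columns therefore yields
\[
g_{ik}(\bv P)\le t_{ik}+2s(h_i+h_k)-s^2,\qquad g_{ik}(\bv P)\le t_{ik}+2s\min\{h_i,h_k\}.
\]
For the minimum, we also used $g_{ik}(\bv P)=g_{ki}(\bv P^{-1})$ and $s(\bv P^{-1})=s(\bv P)$.

Put $r_{ik}(\bv P)=t_{ik}+4h_ih_k-g_{ik}(\bv P)$. If $s\le2\max\{h_i,h_k\}$, the second inequality gives $r_{ik}(\bv P)\ge0$. Otherwise, the first gives $r_{ik}(\bv P)\ge(s-2h_i)(s-2h_k)\ge(s-2\max\{h_i,h_k\})^2$. In both cases,
\begin{equation}\label{eq:r}
r_{ik}(\bv P)\ge0,\qquad s(\bv P)\le2h_i+2h_k+\sqrt{r_{ik}(\bv P)} .
\end{equation}

\step{4}
By Eq.~\eqref{eq:r},
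\[
\delta(X_i,X_k)^2=\norm{\bv X_i-\bv X_k}^2-2\max_{\bv P}g_{ik}(\bv P)\ge\norm{\bv X_i-\bv X_k}^2-2t_{ik}-8h_ih_k .
\]
We average and apply Eqs.~\eqref{eq:euclid} and \eqref{eq:moments} to get $G/2\ge\bar L-B-(4\ell+1)B$. Hence $\bar L-G/2\le(4\ell+2)L(M)$. Together with Lemma \ref{lem:basic}, this proves both lower bounds.

\step{5}
By the Mean Partition Theorem, $M$ has a representation $\bv M=\avg_i\bv P_i\bv X_i$ given by a multiple alignment with $v=V$. As noted in the proof of Lemma \ref{lem:basic}, this implies $\norm{\bv M}\ge\norm{\bar{\bv X}}$. Evaluate $g_{ik}$, $r_{ik}$, and $s_{ik}=s$ at $\bv P=\bv P_k^{-1}\bv P_i$. Then $\avg_{i,k}g_{ik}=\norm{\bv M}^2-\norm{\bar{\bv X}}^2\ge0$, and so $\avg_{i,k}r_{ik}\le(4\ell+1)B$. Equation \eqref{eq:r} and concavity of the square root give
\[
\avg_{i,k}s_{ik}\le\bigl(4\sqrt\ell+\sqrt{4\ell+1}\bigr)\sqrt B .
\]
We have $\norm{\bv P_i\bv Y-\bv P_k\bv Y}=\sqrt2\,s_{ik}$. Moreover, $\norm{\bv x^{(i)}_j-\bv y_j}\le\sqrt2\,\xi_{ij}$, so column $j$ of $\avg_i\bv P_i(\bv X_i-\bv Y)$ has norm at most $\sqrt2\,\bar\xi_j$. Therefore
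\[
\delta(M,X_*)\le\avg_k\norm{\bv M-\bv P_k\bv Y}\le\sqrt{2B}+\sqrt2\avg_{i,k}s_{ik}\le7\sqrt{2\ell B},
\]
where we used $1+\sqrt{4\ell+1}\le3\sqrt\ell$ for $\ell\ge2$. Thus $L(M)\le98\ell B$. Since $B\le\bar L-V\le\bar L-G/2$, both upper bounds follow.

\step{6}
Let $k=\ell-1\ge2$. Let $X_*$ consist of a \emph{hub} of two points and $k$ singletons. For $i=1,\dots,k$, member $X_i$ merges the hub with singleton $i$. Then $\bar L=2$, and distinct members have $\delta^2=4$.

Give label $i$ to singleton $i$ in all members, so that the hub has label $i$ in $X_i$. In this alignment, all pairs are in optimal position. Hence $V=G/2=2-2/k$, and the average $\bv M$ represents a mean partition. We have $\norm{\bv M}^2=k+2/k$ and $o(M,X_*)=\max\{k,\,k-1+2/k\}=k$. It follows that $L(M)=2+2/k=\ell(\bar L-V)$.

\step{7}
Now let $X_*$ consist of a hub of three points and $k=\ell-1$ clusters of two points. The sample has $k$ \emph{copies} of $X_*$ and $k$ \emph{mergers}, where merger $i$ joins cluster $i$ to the hub. Two distinct mergers have $d=3$, and a merger and a copy have $d=2$. So $\bar L=2$ and $\bar L-G/2=(k+3)/(4k)$.

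The natural alignment uses the labels of $X_*$ and gives each merged cluster the label of the hub. We show that it maximizes $\norm{\bar{\bv X}}^2$, the average inner product of its members. In any other alignment, call two members \emph{separated} if they label the hub differently. Compared with the natural alignment, the inner product of a pair does not increase if the pair is not separated or consists of two copies. It increases by at most one for separated mergers, and it decreases by at least one for a merger separated from a copy.

If two mergers are separated, then every copy is separated from at least one of them. Summing over all triples shows that there are at least as many ordered separated pairs of mixed kind as ordered separated pairs of mergers. So the natural alignment is optimal. Its average represents a mean partition with $L(M)\le2k\cdot2/(2k)^2=1/k=\frac4{\ell+2}(\bar L-G/2)$. The loss is positive because this partition is not hard. \qed

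\section{Proof of Theorem \ref{thm:lottery}}

\step{1}
Apply Eq.~\eqref{eq:par} with $X=X_*$, $Y=X_i$, and $Z=X_k$. Dividing by two and averaging over $i\ne k$ gives Eq.~\eqref{eq:lottery}.

\step{2}
Take the sample of Lemma \ref{lem:extremal}, with Fr\'echet function $F_n$, pairwise diversity $G$, and hard means $Y,Z$. Suppose that a method has the guarantee in (2), and let $R$ be its output on the two-member sample $(Y,Z)$. Then
\[
\E\,\delta(R,X)^2\le\tfrac12\delta(Y,X)^2+\tfrac12\delta(Z,X)^2-\delta(Y,Z)^2/c
\]
for every hard $X$. Average over the members $X$ of the sample of Lemma \ref{lem:extremal}. Since $F_n(Y)=F_n(Z)$, we obtain $G/2\le\E F_n(R)\le F_n(Y)-\delta(Y,Z)^2/c$. This contradicts the lemma.

\step{3}
For $\ell=2$, encode a representation by the difference $\bv v\in[-1,1]^m$ of its rows. Then $\delta^2=\frac12\min_\pm\norm{\bv v\pm\bv v'}^2$. For $t=0,\dots,m$, let $\bv y_t$ have $-1$ in its first $t$ entries and $+1$ elsewhere, and let $Y_t$ be its partition. Take the sample $(Y_0,Y_{m/2})$, which has $G^\circ=m$. Since
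\[
d(Y_0,Y_t)+d(Y_{m/2},Y_t)=\min\{t,m-t\}+|t-m/2|=m/2,
\]
we have $\bar L=m/2$ for every ground-truth $Y_t$.

Let $\bv v$ encode $R_0$. The sequence $\inner{\bv v,\bv y_t}$ ends at the negative of its initial value and has steps of size at most $2\norm{\bv v}$. So $|\inner{\bv v,\bv y_t}|\le\norm{\bv v}$ for some $t$. For $X_*=Y_t$, we get
\[
L(R_0)\ge\tfrac12\bigl(m+\norm{\bv v}^2-2\norm{\bv v}\bigr)\ge\tfrac12(m-1)=\bar L-\tfrac12 .
\]
For the same ground-truth, Minkowski's inequality gives
\[
\sqrt{\E\,\delta(R,R_0)^2}\ge\sqrt{L(R_0)}-\sqrt{\E\,L(R)}\ge\sqrt{\tfrac{m-1}2}-\sqrt{\tfrac m2-\eta m}\ge\frac{\eta m-1/2}{\sqrt{2m}}\ge\eta\sqrt{\frac m8}.
\]
This shows assertion (3). \qed

\section{Proof of Theorem \ref{thm:pivot}}

Let $\theta=\sqrt2-1$. Let $\omega_j$ be the squared norm of column $j$ of $\bar{\bv X}-\bv X_*$, divided by $\theta^2$. Call a pair of points \emph{wrong} if it is adjacent but separated by $X_*$, or non-adjacent but in one cluster of $X_*$.

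\step{1}
We show that every wrong pair $\{j,j'\}$ has $\omega_j+\omega_{j'}\ge1$. For probability vectors $\bv u,\bv v$ and labels $a\ne b$,
\[
1-\inner{\bv u,\bv v}\le(1-u_a)+(1-v_a),\qquad
2\inner{\bv u,\bv v}\le(1-u_a)+u_b+(1-v_b)+v_a .
\]
Both inequalities are affine in each vector and are immediate for basis vectors. We apply them to columns $j,j'$ of each member and average.

If both points have label $a$ in $\bv X_*$, the first inequality shows that two entries of $\bar{\bv X}-\bv X_*$ in these columns have absolute values summing to at least $1-\theta=\sqrt2\,\theta$. If the labels are $a\ne b$, the second shows that four such entries have absolute values summing to at least $2\theta$. In both cases, the squares sum to at least $\theta^2$.

\step{2}
For $t\in(0,1/2)$, let $U=\{j:\omega_j\ge t\}$ and $W=\{j:\omega_j\ge1-t\}\subseteq U$. For uniform $t$, the mean of $|U|+|W|$ is $2\sum_j\min\{\omega_j,1\}$. Fix $t$ such that $|U|+|W|\le2\sum_j\omega_j$. Call the points outside $U$ \emph{reliable}. By Part 1, if a wrong pair contains a reliable point, then its other point lies in $W$.

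\step{3}
Discard $U$ and all reliable points captured by a pivot from $W$. A pivot outside $W$ captures all unassigned reliable points of its own cluster in $X_*$ and no other reliable point. Hence, two retained points share a cluster in $R$ if and only if they share one in $X_*$. So $d(R,X_*)$ is at most the number of discarded points.

\step{4}
Consider a round with $k$ unassigned points. Suppose that $e$ adjacent pairs among them join $W$ to a reliable point. Given the past, the expected number of reliable points captured by a pivot from $W$ in this round is $e/k$. The expected number of points of $W$ captured by a reliable pivot is also $e/k$. Over all rounds, the latter number totals at most $|W|$. Therefore
\[
\E\,L(R)=2\,\E\,d(R,X_*)\le2(|U|+|W|)\le\frac4{\theta^2}\norm{\bar{\bv X}-\bv X_*}^2 .
\]
We have $4/\theta^2=12+8\sqrt2<24$. The last assertion follows from Lemma \ref{lem:basic}. \qed

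\section{Proof of Proposition \ref{prop:VI}}

Let the data set be the plane $\mathbb F_q^2$. The sample consists of its $q+1$ partitions into parallel lines. Each has entropy $\log q$, and any two are independent under the uniform distribution. So distinct members have distance $2\log q$, and $D/2=\frac q{q+1}\log q$.

Let $Y$ be the partition with one cluster and let $Z$ be the partition into singletons. Both have distance $\log q$ to every member. Thus $\bar d-D/2=(\log q)/(q+1)$ for either ground-truth. The distance between $Y$ and $Z$ is $2\log q$, so every hard partition has distance at least $\log q$ to one of them. \qed

\end{appendix}

\end{document}
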